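# Color video inpainting without spurious local minima: the gQt-product versus the t-product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recently, Qin, Ming, Sun and Zhang introduced the gQt-product of quaternion tensors. They observed that alternating least squares (ALS) inpaints color videos better with it than with the real t-product. We prove that the two factorizations have different optimization landscapes. Let a video of gQt-rank one be observed through any static mask that determines it, and drop the constraint that the real part vanish. If the regularization weight is below an explicit threshold, every second-order stationary point of the quaternion model is a global minimizer, and ALS converges linearly to one from almost every initial point. For the t-product this fails on every connected mask with a missing pixel, and on some masks random initialization fails with probability exponentially close to one. We also show that rank-one quaternion least squares has no spurious local minima for arbitrary exact column-wise measurements. This result is stable under noise with absolute constants, and it extends to every rank when the columns are measured in groups and the factor is computed one column at a time.

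**keywords:** quaternion tensor; color video inpainting; tensor completion; spurious local minimum; alternating least squares

## 1 Introduction

This paper asks what is gained by using quaternions to inpaint color videos. A low-rank tensor is usually completed by fitting a product of two thin tensors to the data $\mathcal Y$ on the observed set $\Omega$. With the t-product "$*$" of Kilmer and Martin [2], Zhou et al. [3] proposed the model
$$\min\ \tfrac12\|\mathcal A*\mathcal B-\mathcal C\|^2\quad\text{s.t. }P_\Omega(\mathcal C-\mathcal Y)=0,\tag{1.1}$$
which can be applied to each color channel. Qin, Ming, Sun and Zhang [1] encode a pixel as a pure quaternion and use the gQt-product "$*_\mu$" instead. They minimize
$$f(\mathcal C,\mathcal A,\mathcal B)=\tfrac12\|\mathcal A*_\mu\mathcal B-\mathcal C\|^2+\tfrac\lambda2(\|\mathcal A\|^2+\|\mathcal B\|^2)+\sum_{k=1}^2\lambda_k\|\mathcal C\times_kH_{n_k}\|^2\tag{1.2}$$
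subject to $P_\Omega(\mathcal C-\mathcal Y)=0$ and $\Re\mathcal C=0$, where $H_n$ is the difference matrix. They prove that their ALS algorithm, QRTC, converges to a stationary point.

A stationary point need not be near the video. Theorems that exclude spurious local minima typically assume random sampling and incoherence [4], or restricted isometry or a substitute for it [5]. For a prescribed mask the conclusion can fail even at rank one: Yalçın et al. [6] found symmetric instances with a unique completion and exponentially many spurious minima. The positive results of [7, 8, 9] for rank one on general graphs work with positive data and positive factors. Cosse and Demanet [10] allow unknown signs, at the cost of a level-two semidefinite relaxation.

The closest earlier work concerns synchronization. Markdahl, Thunberg and Gonçalves [11] proved that consensus on spheres of dimension at least two has no spurious minima on any connected graph. McRae and Boumal [12] proved the corresponding theorem for rank relaxations of orthogonal synchronization. In those problems the unknowns have known norms. In completion the norms are unknown and may vanish, and raising the rank generally destroys uniqueness.

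**Motivation.** The experiments in [1] favor quaternions. However, the theory there (SVD, best approximation, convergence to stationarity) has an exact counterpart for the t-product, so it does not separate the two approaches. Passing from real to quaternion factors multiplies the number of variables by four without raising the rank. We ask whether this changes the local minima.

**Contribution.** At rank one it removes all the spurious ones. Our main results are the following.

- For a video of gQt-rank one and *any* static mask that determines it, model (1.2) without the constraint $\Re\mathcal C=0$ has no spurious second-order stationary point. QRTC converges linearly to the global optimum from almost every start (Theorem 4.2). This holds for $\lambda$ below an explicit threshold, with error $O(\lambda)$, and it persists under small noise and small $\lambda_1,\lambda_2$. No incoherence, random sampling or warm start is assumed.
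- With real factors, that is, with the t-product, the same model has a spurious local minimum for *every* connected incomplete mask when $\lambda$ is small. On suitable masks the same algorithm has constant relative error with probability $1-e^{-cn_3}$, where $n_3$ is the number of frames (Theorem 5.1).
- The phenomenon is not confined to masks. A Hessian inequality specific to quaternions (Lemma 3.1) excludes spurious minima for *arbitrary* linear measurements of the columns (Corollary 3.1). It gives a sequential method for every rank (Theorem 3.2) and a dimension-free bound under adversarial noise (Theorem 3.3).

Exact instances of these problems can also be solved by linear algebra [13, 14]. Our results concern the least-squares model and local search. They do not cover time-dependent masks or the rank-30 experiments of [1]. Section 5.2 shows that Theorem 4.2 is false at rank two, and also false if $\Re\mathcal C=0$ is imposed.

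Section 2 fixes notation, and Section 3 treats quaternion matrices. Section 4 applies the results to tensors and to QRTC. Section 5 contains the comparison with the t-product, and Section 6 concludes.

## 2 Preliminary

### 2.1 Quaternions

Let $\mathbb H$ be the quaternions, with orthonormal real basis $\mathsf E=\{1,\mathbf i,\mathbf j,\mathbf k\}$. Checking on this basis gives
$$\sum_{\gamma\in\mathsf E}\gamma q\gamma=-2\bar q\qquad(q\in\mathbb H).\tag{2.1}$$
The corresponding sums over $\mathbb R$ and $\mathbb C$ are $q$ and $0$.

### 2.2 Quaternion matrix and quaternion tensor

We refer to [15] for quaternion linear algebra. Column spaces $\operatorname{col}X$ are right subspaces. We write $\langle X,Y\rangle=\Re\operatorname{tr}(X^*Y)$, and $\|\cdot\|$ is always the Frobenius norm.

Fix a unit pure quaternion $\mu$ and put $\omega=\exp(-2\pi\mu/n_3)$. A tensor $\mathcal A$ with frames $A^{(1)},\dots,A^{(n_3)}$ has Fourier slices $\hat A^{(l)}=\sum_k\omega^{(l-1)(k-1)}A^{(k)}$. We use three facts from [1, Section 3]:

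- $n_3\|\mathcal A\|^2=\sum_l\|\hat A^{(l)}\|^2$.
- The Fourier slices of $\mathcal A*_\mu\mathcal B$ are $\hat A^{(l)}\hat B^{(l)}$.
- The gQt-rank of $\mathcal A$ is $\max_l\operatorname{rank}\hat A^{(l)}$.

On real tensors, these are the t-product and the tubal rank.

**Example 2.1.** Let a camera pan vertically over a color scene $S$ of vertical period $n_3$, so that $\mathcal M(i,j,k)=S(i-k+1,j)$. Then
$$\hat M^{(l)}_{ij}=\omega^{(l-1)i}\sum_{s=1}^{n_3}\omega^{-(l-1)s}S(s,j).$$
Whatever the scene, $\mathcal M$ has gQt-rank at most one, and each channel has tubal rank at most one.

A *static mask* is a set $\Omega=G\times[n_3]$ with $G\subseteq[n_1]\times[n_2]$. It models dead pixels or a fixed occlusion. We regard $G$ as a bipartite graph on the rows and columns.

**Definition 2.1.** The graph $G$ *connects* a matrix $M$ of rank at most one if $M=0$, or if the subgraph induced on the nonzero rows and nonzero columns of $M$ is connected.

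This condition is necessary for unique completion. If it fails for $M=ab$, multiply the entries of $a$ by $2$ and those of $b$ by $1/2$ on one component. This changes $M$ but not $P_G(M)$. Hence, if a static mask determines $\mathcal M$ among tensors of gQt-rank at most one, then $G$ connects every $\hat M^{(l)}$.

**Definition 2.2.** A *second-order stationary point* (SOSP) is a point where the gradient in the real coordinates vanishes and the Hessian is positive semidefinite. A local minimizer or SOSP is *spurious* if it is not a global minimizer.

## 3 The Landscape of Rank-One Quaternion Least Squares

### 3.1 A Hessian inequality

Let $L_j\in\mathbb H^{d_j\times n_1}$ and $Y_j\in\mathbb H^{d_j\times k_j}$, $j\in[n]$, be arbitrary, and let $\lambda\ge0$. For $u\in\mathbb H^{n_1}$ and $v=(v_1,\dots,v_n)$ with $v_j\in\mathbb H^{1\times k_j}$, define
$$h(u,v)=\sum_j\|L_juv_j-Y_j\|^2+\lambda(\|u\|^2+\|v\|^2).\tag{3.1}$$
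Matrix completion is the case where $k_j=1$ and $L_j$ selects the observed rows of column $j$. Put
$$x_j=L_ju,\qquad R_j=x_jv_j-Y_j,\qquad D_j=\|x_j\|^2+\lambda.$$
At a stationary point,
$$D_jv_j=x_j^*Y_j,\qquad D_j\|v_j\|^2=\langle x_jv_j,Y_j\rangle.\tag{3.2}$$

**Lemma 3.1.** *Let $(u,v)$ be an SOSP of (3.1). For any $a\in\mathbb H^{n_1}$, set $p_j=L_ja$ and*
$$T_j=\|p_j^*R_j\|^2+\langle p_j^*x_jv_j,\,p_j^*Y_j\rangle-\|p_j\|^2\langle x_jv_j,Y_j\rangle.$$

(i) *If $D_j=0$, then $p_j^*Y_j=0$.*

(ii) *If $D_j>0$ whenever $p_j\neq0$, then $\sum_{j:\,p_j\ne0}T_j/D_j\le\lambda\|a\|^2$.*

*Proof.* For $\gamma\in\mathsf E$, the coefficient of $t^2$ in $h(u+ta\gamma,\,v+tw)$ is
$$\lambda\|a\|^2+\sum_j\Big(\|p_j\|^2\|v_j\|^2+2\langle c_{j\gamma},w_j\rangle+D_j\|w_j\|^2\Big),\tag{3.3}$$
where $c_{j\gamma}=x_j^*p_j\gamma v_j+\bar\gamma\,p_j^*R_j$. It is nonnegative for every $w$.

If $D_j=0$, then $x_j=0$ and (3.3) is affine in $w_j$. Hence $c_{j\gamma}=0$, which proves (i).

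For (ii), take $w_j=-c_{j\gamma}/D_j$ if $p_j\ne0$, and $w_j=0$ otherwise. Drop the index $j$. By (2.1),
$$\sum_\gamma\langle\bar\gamma p^*R,\,x^*p\gamma v\rangle=\sum_\gamma\Re\operatorname{tr}(R^*p\,\gamma\,x^*p\,\gamma\,v)=-2\langle p^*R,p^*xv\rangle .$$
Therefore
$$\tfrac14\sum_\gamma\|c_\gamma\|^2=\|p^*xv\|^2+\|p^*R\|^2-\langle p^*R,p^*xv\rangle=\|p^*R\|^2+\langle p^*xv,p^*Y\rangle .$$
Averaging (3.3) over $\gamma$ and using (3.2) gives $\lambda\|a\|^2-\sum T_j/D_j\ge0$. ∎

### 3.2 Exact data: arbitrary column-wise measurements

Define the subspace $\mathcal N=\{a: L_ja\in\operatorname{col}Y_j\text{ for all }j\}$.

**Theorem 3.1.** *Let $\lambda=0$ and $Y_j^*Y_j=\tau_jI$ with $\tau_j\ge0$. Suppose some $a\in\mathcal N$ satisfies $L_ja\ne0$ whenever $Y_j\neq0$. Then every SOSP of (3.1) is a global minimizer, and it satisfies $0\ne L_ju\in\operatorname{col}Y_j$ whenever $Y_j\ne0$.*

*Proof.* If $Y_j=0$, then $p_j=0$, and (3.2) gives $R_j=0$. Otherwise $p_j^*Y_j\ne0$, so $D_j>0$ by Lemma 3.1(i).

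Fix such a $j$ and drop the index. Let $P$ be the orthogonal projector onto $\operatorname{col}Y$, so that $YY^*=\tau P$ and $Pp=p$. Put $\alpha=|p^*x|^2/D$ and $\vartheta=\|Px\|^2/D\le1$. From $v=x^*Y/D$ we obtain
$$\|p^*R\|^2=\tau(\alpha\vartheta-2\alpha+\|p\|^2),\qquad\langle p^*xv,p^*Y\rangle=\tau\alpha,\qquad\langle xv,Y\rangle=\tau\vartheta .$$
Since $\alpha\le\|p\|^2\vartheta$, it follows that
$$T=\tau(\|p\|^2-\alpha)(1-\vartheta)\ge\tau\|p\|^2(1-\vartheta)^2.$$
Lemma 3.1(ii) now forces $\vartheta=1$ for each such $j$. Thus $x_j\in\operatorname{col}Y_j$ and $\|R_j\|^2=(k_j-1)\tau_j$. This is the smallest squared error of any rank-one approximation of $Y_j$. ∎

The condition on $Y_j^*Y_j$ is automatic for single columns, which gives the following.

**Corollary 3.1.** *Let $y_j=L_jab_j$, with arbitrary matrices $L_j$ and nonzero $b_j\in\mathbb H$. Every SOSP of $\sum_j\|L_juv_j-y_j\|^2$ has value zero. If all $y_j\neq0$ and $\dim\mathcal N=1$, then $uv=ab$.*

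This covers blind gain calibration and multichannel blind deconvolution [14]. For real or complex data, $\mathcal N$ is defined by real or complex linear equations, so passing to quaternion unknowns does not change its dimension.

**Remark 3.1.** Dimension four enters as follows. In Corollary 3.1, eliminate $v$ and move $u$ to $u+a\gamma$. Each nonzero term becomes a positive multiple of a translate of $(d^2+|\gamma|^2)^{-1}$. In $\mathbb R^\nu$ this function has Laplacian
$$\frac{(8-2\nu)|\gamma|^2-2\nu d^2}{(d^2+|\gamma|^2)^3},$$
which is negative everywhere exactly when $\nu\ge4$. As in Earnshaw's theorem in electrostatics, a sum of such functions has no local minimum.

We next treat arbitrary rank. The columns are now measured in groups, as happens when whole blocks of pixels are lost, and each measured group is orthonormalized.

**Theorem 3.2.** *Let $M=[M_1,\dots,M_n]$ have rank $r$, and let each $L_jM_j$ have rank $r$. Suppose these measurements determine $M$ among matrices of rank at most $r$. Let the columns of $Y_j$ be an orthonormal basis of $\operatorname{col}(L_jM_j)$. For $k=1,\dots,r$, let $u_k$ come from any SOSP of (3.1) with $\lambda=0$ and $u$ restricted to $\{u_1,\dots,u_{k-1}\}^\perp$. Then $U=[u_1,\dots,u_r]$ spans $\operatorname{col}M$, and $M_j=U(L_jU)^\dagger L_jM_j$.*

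*Proof.* Let the $r$ columns of $A$ span $\operatorname{col}M$. Each $L_jA$ has rank $r$ and column space $\operatorname{col}Y_j$, so $\operatorname{col}A\subseteq\mathcal N$.

Suppose $w\in\mathcal N\setminus\operatorname{col}A$, and form $A'$ by adding a small nonzero multiple of $w$ to a column of $A$. Then $\operatorname{col}(L_jA')=\operatorname{col}Y_j$, so $L_jM_j=L_jA'B_j'$ with $B_j'$ of rank $r$. The matrix $[A'B_1',\dots,A'B_n']$ has the measurements of $M$ but a different column space, which is a contradiction. Hence $\mathcal N=\operatorname{col}M$.

At stage $k\le r$, the space $\mathcal N$ contains a nonzero $a$ orthogonal to $u_1,\dots,u_{k-1}$, and $L_ja\ne0$ for all $j$. Apply Theorem 3.1 with each $L_j$ restricted to the orthogonal complement. It gives $0\ne u_k\in\mathcal N$. Thus $U$ spans $\operatorname{col}M$, and the formula follows because $L_jU$ is injective. ∎

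### 3.3 Noisy data: a dimension-free bound

**Theorem 3.3.** *Let $k_j=1$, $Y_j=y_j=L_jab_j+e_j$ and $\sigma=\|a\|\|b\|>0$. Let $\rho>0$ satisfy*
$$\max_j\|L_ja\|^2\le\rho\|a\|^2,\qquad\sum_j|b_j|^2\|L_jw\|^2\le\rho\|b\|^2\|w\|^2\quad\text{for all }w.$$
*Suppose $0<\varepsilon\le1$, $\sum_j\|e_j\|^2\le\varepsilon^2\rho\sigma^2$ and $\lambda=\varepsilon\rho\sigma$. Then every SOSP of (3.1) satisfies*
$$\sum_j\|L_juv_j-y_j\|^2\le20\,\varepsilon^{1/3}\rho\sigma^2 .$$

*Proof.* After rescaling we may assume $\rho=\|a\|=\|b\|=1$. Then $\lambda=\varepsilon$, $\|p_j\|\le1$ and $\sum\|y_j\|^2\le4$. Put $\phi_j=\|R_j\|^2+\varepsilon|v_j|^2$. By (3.2),
$$\phi_j=\|y_j\|^2-D_j|v_j|^2\ge\varepsilon\|y_j\|^2/D_j.\tag{3.4}$$

If $y_j=0$, then $T_j=0$. Now fix $j$ with $y_j\ne0$ and $p_j\ne0$, and drop the index. Put $\hat y=y/\|y\|$ and $s=\phi/\|y\|^2\in(0,1]$. Since $y^*xv=D|v|^2$, we can write
$$xv=\|y\|\big((1-s)\hat y+\xi\big),\qquad p=\|p\|(\hat yc+q),\qquad\hat y^*\xi=\hat y^*q=0.$$
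The inequality $\|xv\|^2\le D|v|^2$ gives $\|\xi\|^2\le s$. Put $\eta=\|q\|$. Then $|c|^2=1-\eta^2$ and $\eta\|y\|=\operatorname{dist}(y,p\mathbb H)\le\|e\|$. With $\zeta=q^*\xi$, substitution yields
$$\frac{T}{\|p\|^2\|y\|^2}=s^2+(1-2s)\langle\bar c,\zeta\rangle+|\zeta|^2-(1-s+s^2)\eta^2\ \ge\ s^2-\eta\sqrt s-\eta^2\ \ge\ \frac{s^2}2-\frac{3\eta^2}{2s}.$$
By (3.4), $sD\ge\varepsilon$. Hence Lemma 3.1(ii) gives
$$\sum_{j:\,y_j\ne0}\frac{\|p_j\|^2\phi_j^2}{\|y_j\|^2D_j}\le2\varepsilon+\frac3\varepsilon\sum_j\|e_j\|^2\le5\varepsilon .$$
Let $J=\{j:\|y_j\|>2\|e_j\|\}$. On $J$ we have $\|y_j\|\le2\|p_j\||b_j|$, so
$$\sum_{j\in J}\frac{\phi_j^2}{|b_j|^2D_j}\le20\varepsilon,\qquad\sum_{j\notin J}\phi_j\le4\varepsilon^2.\tag{3.5}$$

Next we bound the factors. From $\varepsilon|v_j|^2\le\phi_j$ and $D_j|v_j|^2\le\|y_j\|^2$ we get $\phi_j^2/D_j\ge\varepsilon^2|v_j|^6/\|y_j\|^2$ on $J$. Hölder's inequality and (3.5) give
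$$\sum_{j\in J}|v_j|^2\le\Big(\sum_{j\in J}\frac{|v_j|^6}{|b_j|^2\|y_j\|^2}\cdot\sum_j|b_j|^2\cdot\sum_j\|y_j\|^2\Big)^{1/3}\le(80/\varepsilon)^{1/3}.$$
The remaining indices contribute at most $4\varepsilon$ to $\|v\|^2$. Stationarity along $(e^tu,e^{-t}v)$ gives $\|u\|=\|v\|$. Hence
$$\sum_j|b_j|^2D_j\le\|u\|^2+\varepsilon\le10\varepsilon^{-1/3}.$$
By Cauchy–Schwarz and (3.5), $\sum_j\phi_j\le\sqrt{200}\,\varepsilon^{1/3}+4\varepsilon^2\le20\varepsilon^{1/3}$. ∎

**Remark 3.2.** For a mask one can always take $\rho=1$. If the entries of $ab$ have equal modulus and the same fraction of every row and column is observed, $\rho$ can be taken to be that fraction. Then $\rho\sigma^2$ is the observed signal energy, so the theorem tolerates arbitrary noise of constant relative size.

### 3.4 Masks: uniqueness of the second-order stationary point

We now consider
$$h(u,v)=\|P_G(uv-M)\|^2+\lambda(\|u\|^2+\|v\|^2).\tag{3.6}$$
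This function is constant on each *orbit* $\{(uq,\bar qv):|q|=1\}$.

**Theorem 3.4.** *Let $M$ have rank one, and let $G$ connect $M$. Put $\sigma=\|M\|$, and let $m$ be the smallest modulus of a nonzero observed entry. Suppose $0<\lambda<3m^2/(8\sigma)$. Then:*

(i) *The SOSPs of (3.6) form a single orbit, which is the set of global minimizers.*

(ii) *At these points the kernel of the Hessian is the tangent space of the orbit.*

(iii) *At these points $(uv)_{ij}=\theta_{ij}M_{ij}$ for all $i,j$, where $\theta_{ij}>0$ and $|\log\theta_{ij}|\le4(n_1+n_2)\lambda\sigma/m^2$.*

*Proof.* Write $M=ab$ with $\|a\|^2=\|b\|^2=\sigma$. If $a_i=0$, stationarity forces $u_i=0$, and likewise for columns. The terms of $h$ that involve these variables add to the Hessian a positive definite form in these variables alone. So we may assume that $M$ has no zero entry and that $G$ is connected.

Index rows and columns by disjoint vertex sets, and substitute $u_i=a_ig_i$ and $v_j=\bar g_jb_j$. Then
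$$h=\sum_{ij\in G}w_{ij}|g_i\bar g_j-1|^2+\lambda\sum_kw_k|g_k|^2,\tag{3.7}$$
where $w_{ij}=|M_{ij}|^2\ge m^2$, $w_k>0$ and $\sum_kw_k=2\sigma$. Let $g$ be an SOSP. Write $x_k=|g_k|$, and $g_k=x_kq_k$ when $x_k>0$.

*Step 1: adjacent phases agree.* Here we use the sphere variation of [11]. For $\gamma\in\mathsf E$, move each $q_k$ along a great circle with velocity $\xi_k=\gamma-\langle\gamma,q_k\rangle q_k$. Only the part $-2\sum w_{ij}x_ix_jc_{ij}$ of $h$ changes, where $c_{ij}=\langle q_i,q_j\rangle$. We have $\sum_\gamma\langle\xi_i,\xi_j\rangle=2+c_{ij}^2$ and $\sum_\gamma|\xi_k|^2=3$. So the four second derivatives of $h$ add up to
$$-4\sum_{ij\in G}w_{ij}x_ix_j(1-c_{ij})(2-c_{ij}).$$
This sum must be nonnegative. Hence $q_i=q_j$ on every edge with $x_ix_j>0$.

*Step 2: no $g_k$ vanishes.* The point $g=0$ is not an SOSP, because along $g_k\equiv t$ the coefficient of $t^2$ is $2(\lambda\sigma-\sum w_{ij})<0$.

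Suppose some $g_k$ vanishes. Then a vertex $o$ with $g_o=0$ is adjacent to a connected component $S$ of the support of $g$. By Step 1, $q_k=q$ is constant on $S$. Take a unit quaternion $\xi$ with $\langle\xi,q\rangle=0$. Let $\Phi(s,t)$ be the value of $h$ after setting $g_o=s\xi$ and $g_k=x_k(q\cos t+\xi\sin t)$ for $k\in S$. Every edge leaving $S$ ends at a zero of $g$, so $\Phi(0,t)$ is constant. On the other hand,
$$\Phi_{st}(0,0)=-2\sum_{k\in S,\ k\sim o}w_{ok}x_k\ne0.$$
Thus the Hessian of $\Phi$ is indefinite, which is a contradiction.

By Steps 1 and 2, we may move along the orbit and assume that $g_k=x_k>0$ for all $k$. Put $\theta_{ij}=x_ix_j$.

*Step 3: $\theta_{ij}>1/2$ on $G$.* Stationarity at vertex $k$ reads
$$\sum_{l\sim k}w_{kl}\theta_{kl}(\theta_{kl}-1)+\lambda w_kx_k^2=0.\tag{3.8}$$
Multiply by $x_k^2-x_k^{-2}$ and sum over $k$ to get
$$\sum_{ij\in G}w_{ij}\frac{x_i^2+x_j^2}{\theta_{ij}}(\theta_{ij}-1)^2(\theta_{ij}+1)+\lambda\sum_kw_kx_k^4=2\lambda\sigma.\tag{3.9}$$
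Since $x_i^2+x_j^2\ge2\theta_{ij}$, each edge satisfies $(\theta_{ij}-1)^2(\theta_{ij}+1)\le\lambda\sigma/m^2<3/8$. On $[0,1/2]$ this cubic is at least $3/8$, which proves the claim.

*Step 4: convexity.* Use coordinates $g_k=\exp(s_k+\psi_k)$, with $s_k$ real and $\psi_k$ pure imaginary. Then
$$h=\tilde h(s)+\sum_{ij\in G}w_{ij}e^{s_i+s_j}|e^{\psi_i}-e^{\psi_j}|^2,$$
where
$$\tilde h(s)=\sum_{ij\in G}w_{ij}(e^{s_i+s_j}-1)^2+\lambda\sum_kw_ke^{2s_k}.$$
The Hessian of $\tilde h$ is positive definite on the convex set where $s_i+s_j>-\log2$ for all $ij\in G$. So $\tilde h$ has at most one stationary point there, and by Step 3 all SOSPs lie on one orbit. A global minimizer exists by coercivity and is an SOSP. This proves (i).

The second-order part of the last sum in $h$ is $\sum w_{ij}\theta_{ij}|\psi_i-\psi_j|^2$. It vanishes only for constant $\psi$, which proves (ii).

*Step 5: the error.* By (3.9) and Cauchy–Schwarz, $\sum w_kx_k^2\le2\sigma$. Put $\pi_i=\log x_i$ for rows and $\pi_j=-\log x_j$ for columns, so that $\log\theta_{ij}=\pi_i-\pi_j$.

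Given an edge $e$ with $\theta_e\ne1$, choose $\tau$ strictly between the values of $\pi$ at its ends. Multiply (3.8) by $\operatorname{sgn}(\pi_k-\tau)$ for rows and by $-\operatorname{sgn}(\pi_k-\tau)$ for columns, and sum. Every edge contributes a nonnegative amount, and $e$ contributes $2w_e\theta_e|\theta_e-1|$. This is therefore at most $2\lambda\sigma$. As $\theta_e>1/2$, we obtain
$$|\log\theta_e|\le4\theta_e|\theta_e-1|\le4\lambda\sigma/m^2.$$
Adding along a path from $i$ to $j$ proves (iii). ∎

For $M=0$, the origin is the only stationary point of (3.6), and the Hessian there is positive definite.

## 4 Quaternion Tensor Completion with a Static Mask

### 4.1 The model

Let $z=(\mathcal A,\mathcal B)\in\mathbb H^{n_1\times r\times n_3}\times\mathbb H^{r\times n_2\times n_3}$, $\lambda>0$ and $\lambda_1,\lambda_2\ge0$. We omit the constraint $\Re\mathcal C=0$ from (1.2). Let $\mathcal C(z)$ minimize $f(\cdot,z)$ subject to $P_\Omega(\mathcal C-\mathcal Y)=0$. It is an affine function of $\mathcal A*_\mu\mathcal B$, and the model is equivalent to minimizing
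$$F(z)=f(\mathcal C(z),z)=\ell(\mathcal A*_\mu\mathcal B)+\tfrac\lambda2\|z\|^2.\tag{4.1}$$
Here $\ell$ is a nonnegative convex quadratic whose coefficients depend continuously on $(P_\Omega\mathcal Y,\lambda_1,\lambda_2)$.

If the mask is static, $r=1$, $\mathcal Y=\mathcal M$ and $\lambda_1=\lambda_2=0$, then
$$F(z)=\frac1{2n_3}\sum_lh_l(\hat A^{(l)},\hat B^{(l)}),\tag{4.2}$$
where $h_l$ is (3.6) with $M=\hat M^{(l)}$.

### 4.2 Solution method

We use QRTC [1] with an exact first step.

**Algorithm 1.** Fix $\beta>0$ and an initial point $z^0$. Obtain $z^{t+1}=\mathsf Tz^t=(\mathcal A^+,\mathcal B^+)$ from $z^t=(\mathcal A,\mathcal B)$ as follows.

- **Step 1.** Set $\mathcal C=\mathcal C(z^t)$.
- **Step 2.** Let $\mathcal A^+$ minimize $f(\mathcal C,\cdot,\mathcal B)+\frac\beta2\|\cdot-\mathcal A\|^2$.
- **Step 3.** Let $\mathcal B^+$ minimize $f(\mathcal C,\mathcal A^+,\cdot)+\frac\beta2\|\cdot-\mathcal B\|^2$.

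On each Fourier slice, Steps 2 and 3 are
$$\begin{aligned}\hat A^+&=(\hat C\hat B^*+\beta\hat A)\big(\hat B\hat B^*+(\lambda+\beta)I\big)^{-1},\\ \hat B^+&=\big((\hat A^+)^*\hat A^++(\lambda+\beta)I\big)^{-1}\big((\hat A^+)^*\hat C+\beta\hat B\big).\end{aligned}\tag{4.3}$$

### 4.3 Convergence analysis for QRTC

The first theorem holds for every rank and every $\Omega$. Its proof follows the saddle-avoidance method of [17, 18, 19].

**Theorem 4.1.** *For Lebesgue-almost every $z^0$, Algorithm 1 converges to an SOSP of $F$.*

*Proof.* The map $\mathsf T$ is real analytic by (4.3). It satisfies
$$F(z)-F(\mathsf Tz)\ge\tfrac\beta2\|\mathsf Tz-z\|^2,\qquad\|\nabla F(z)\|\le K\|\mathsf Tz-z\|,\tag{4.4}$$
with $K$ uniform on bounded sets. The first inequality follows from the definitions of the steps. For the second, note that $\nabla F(z)=\nabla_zf(\mathcal C(z),z)$ and that $\nabla_zf$ is locally Lipschitz. It then follows from the optimality conditions
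$$\nabla_{\mathcal A}f(\mathcal C,\mathcal A^+,\mathcal B)=\beta(\mathcal A-\mathcal A^+),\qquad\nabla_{\mathcal B}f(\mathcal C,\mathcal A^+,\mathcal B^+)=\beta(\mathcal B-\mathcal B^+).$$

We use [16, Theorem 3.2]. It states that, for analytic $F$, a bounded sequence converges if
$$F(z^t)-F(z^{t+1})\ge c\|\nabla F(z^t)\|\,\|z^{t+1}-z^t\|\quad\text{for some }c>0,$$
and if $F(z^{t+1})=F(z^t)$ implies $z^{t+1}=z^t$. Coercivity and (4.4) verify these hypotheses. The limit is a fixed point of $\mathsf T$, and it is stationary by (4.4).

Let $z^*$ be a fixed point at which $H=\nabla^2F(z^*)$ is not positive semidefinite. Put $J=D\mathsf T(z^*)$ and $Q(\xi)=\langle H\xi,\xi\rangle$. Expanding (4.4) at $z^*$ gives
$$Q(\xi)-Q(J\xi)\ge\beta\|J\xi-\xi\|^2\ge\beta K^{-2}\|H\xi\|^2\ge c'|Q(\xi)|$$
for some $c'>0$. If $Q(\xi)<0$, then $Q(J^t\xi)\le(1+c')^tQ(\xi)$. So $J$ has an eigenvalue of modulus greater than one.

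Split the space into $J$-invariant subspaces $E_1\oplus E_2$, where $E_2\ne0$ belongs to the eigenvalues of modulus greater than one. Choose $1<\alpha_1<\alpha_2$ and norms for which $J$ stretches by at most $\alpha_1$ on $E_1$ and by at least $\alpha_2$ on $E_2$. Give the sum the maximum norm. Take a closed ball $B$ about $z^*$ on which $\mathsf T-J$ has Lipschitz constant at most $(\alpha_2-\alpha_1)/2$.

If two points of $B$ have difference $(\delta_1,\delta_2)$ with $\|\delta_1\|\le\|\delta_2\|$, then the difference of their images satisfies
$$\|\delta_1^+\|\le\tfrac{\alpha_1+\alpha_2}2\|\delta_2\|\le\|\delta_2^+\|.$$
Let $W_B$ be the closed set of points whose iterates all lie in $B$. Iterating the last inequality shows that $W_B$ meets each translate of $E_2$ at most once. By Fubini's theorem it is a null set.

The interiors of countably many such balls cover all fixed points that are not SOSPs. A sequence converging to one of these points eventually enters some $W_B$. It remains to show that preimages of null sets under $\mathsf T$ are null.

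At $z=0$, the linearization of (4.3) is
$$(\lambda+\beta)\hat A^+=\hat C_0\hat B^*+\beta\hat A,\qquad(\lambda+\beta)\hat B^+=(\hat A^+)^*\hat C_0+\beta\hat B,$$
where $\mathcal C_0=\mathcal C(0)$. This map is injective. So the analytic function $\det D\mathsf T$ vanishes only on a null set, and $\mathsf T$ is a local diffeomorphism elsewhere. This proves the claim. ∎

We can now state the main result. For each nonzero Fourier slice of $\mathcal M$, let $m_l$ be the smallest modulus of a nonzero observed entry, and put
$$\lambda_*=\min_l\ m_l^2/\|\hat M^{(l)}\|.$$

**Theorem 4.2.** *Let $\mathcal M$ have gQt-rank one, and let $\Omega=G\times[n_3]$. Suppose $G$ connects every Fourier slice of $\mathcal M$, as it does whenever the completion is unique. Let $r=1$ and $0<\lambda<\frac38\lambda_*$. Then there is $\varepsilon_0>0$ such that the following hold whenever $\|P_\Omega(\mathcal Y-\mathcal M)\|+\lambda_1+\lambda_2<\varepsilon_0$.*

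(i) *Every SOSP of $F$ is a global minimizer, and all of them have the same product $\mathcal X=\mathcal A*_\mu\mathcal B$.*

(ii) *For every $\beta>0$ and almost every $z^0$, Algorithm 1 converges R-linearly to a global minimizer.*

(iii) *If $\mathcal Y=\mathcal M$ and $\lambda_1=\lambda_2=0$, then*
$$\|\mathcal X-\mathcal M\|\le\big(e^{4(n_1+n_2)\lambda/\lambda_*}-1\big)\|\mathcal M\|.$$
*Moreover, $\mathcal X$ is continuous in $(\mathcal Y,\lambda_1,\lambda_2)$ at this point.*

*Proof.* The compact group $\mathsf K=(S^3)^{n_3}$ acts by $(\hat A^{(l)},\hat B^{(l)})\mapsto(\hat A^{(l)}q_l,\bar q_l\hat B^{(l)})$. The action is isometric and preserves the product, so it preserves $F$.

Let $F_0$ be the unperturbed objective (4.2). By Theorem 3.4, its SOSPs form one orbit $\mathsf Kz_0$, which satisfies the bound in (iii). Also, $\nabla^2F_0(z_0)$ is positive definite on the normal space $N$ of this orbit at $z_0$.

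Choose a small closed ball $D$ about $z_0$ in $z_0+N$, and $\kappa>0$, such that $F|_D$ is $\kappa$-strongly convex for all small perturbations. The set $\mathsf KD$ is a neighborhood of the orbit, because the segment from a point to a nearest point of the orbit is normal to it.

At any stationary point $z$ of $F$, with product $\mathcal Z$, convexity of $\ell$ gives
$$0=\langle\nabla F(z),z\rangle=2\langle\nabla\ell(\mathcal Z),\mathcal Z\rangle+\lambda\|z\|^2\ge-2\ell(0)+\lambda\|z\|^2.$$
Thus stationary points stay bounded as the perturbation tends to zero. Any limit of SOSPs is an SOSP of $F_0$. Hence, for small perturbations, all SOSPs of $F$ lie in the interior of $\mathsf KD$.

Since $D$ contains at most one stationary point, the SOSPs form a single orbit. This orbit contains the global minimizers and tends to $\mathsf Kz_0$. This proves (i) and (iii).

Strong convexity gives $\|\nabla F\|^2\ge2\kappa(F-\min F)$ on $D$, and by invariance on $\mathsf KD$. By Theorem 4.1, almost every sequence of iterates converges to the minimizing orbit, so it eventually stays in $\mathsf KD$. There (4.4) gives
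$$F(z^t)-F(z^{t+1})\ge\beta\kappa K^{-2}\big(F(z^t)-\min F\big).$$
The gap therefore decays geometrically. By (4.4) the step lengths do too, which proves (ii). ∎

## 5 Comparison with the t-Product

### 5.1 Spurious local minima of the real model

In this section $\mathcal Y=\mathcal M$ and $\lambda_1=\lambda_2=0$. The *real model* is (4.1) restricted to real tensors, which is the regularized form of (1.1). For real data and a real initial point, Algorithm 1 stays real.

With $r=1$ and a static mask, (4.2) still holds. The variables of the first slice are real. Those of slices $2,\dots,n'+1$ are independent complex variables, where $n'=\lfloor(n_3-1)/2\rfloor$.

**Lemma 5.1.** *Let $\varphi$ be $F$, or one of the functions $h_l$ in (4.2). Let $O$ be open, with $\varphi\ge c$ on $\partial O$. If $W=\{z\in O:\varphi(z)<c\}$ is nonempty, then $W$ contains a local minimizer of $\varphi$, and Algorithm 1 never leaves $W$.*

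*Proof.* By coercivity, $\varphi$ attains its minimum over $\overline O$, and the minimizer lies in $W$.

One iteration from $z$ moves along two segments. On them $F\le f(\mathcal C(z),\cdot)$. The latter function is convex on each segment and is at most $F(z)$ at the endpoints. So the segments cannot meet $\partial O$. Under (4.2) the algorithm acts on each slice separately, and the same argument applies to $h_l$. ∎

**Theorem 5.1.** *Let $r=1$ and $\Omega=G\times[n_3]$, with $G$ connected.*

(i) *Suppose $G$ misses at least one pixel. Let $\mathcal M$ be any real tensor of tubal rank one whose first Fourier slice has no zero entry. For all small $\lambda>0$, the real model has a spurious local minimizer. From a nonempty open set of real initial points, all iterates satisfy*
$$\|P_\Omega(\mathcal A*\mathcal B-\mathcal M)\|^2\ge m_1^2/n_3.$$

(ii) *Suppose $G$ has a chordless cycle of length at least $40$. There are $c,\lambda_0>0$, depending only on $G$, with the following property. For every $n_3\ge3$ there is a real $\mathcal M$ of tubal rank one, with no zero Fourier entry, such that for $0<\lambda<\lambda_0$ and independent real $N(0,1/n_3)$ initial entries,*
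$$\Pr\big(\|\mathcal A^t*\mathcal B^t-\mathcal M\|\ge c\|\mathcal M\|\text{ for all }t\big)\ge1-e^{-cn_3}.$$

*Proof.* (i) Write $h_1$ in the form (3.7), with real $g$. Choose a maximal nonempty rectangle $S\times T$ disjoint from $G$. Let $O$ be the orthant where $g>0$ on the rows $S$ and the columns $T^c$, and $g<0$ on the rows $S^c$ and the columns $T$.

Let $w_0$ be the total weight of the edges in $S^c\times T^c$. Connectivity provides at least one such edge, so $w_0\ge m_1^2$. On $\overline O$ these edges have $g_ig_j\le0$, so they contribute at least $w_0$.

Every vertex lies on an edge outside $S^c\times T^c$. For $S$ and $T$ this follows from connectivity, and for $S^c$ and $T^c$ from maximality. On $\partial O$ some $g_k$ vanishes, so $h_1\ge w_0+m_1^2$ there.

Now take $g=t,\ t^{-1},\ -t^{-1},\ -t$ on $S,\ T^c,\ S^c,\ T$ respectively. The misfit is $w_0(1+t^{-2})^2$. Fixing $t$ large and then taking $\lambda$ small gives $h_1<w_0+m_1^2$, so Lemma 5.1 applies. The resulting local minimizer is spurious for small $\lambda$, since $\min h_1\le2\lambda\|\hat M^{(1)}\|$. Complete it with global minimizers on the other slices.

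(ii) We use the twisted states known from oscillator networks [20]. Let the cycle be $k_1,\dots,k_{2n}$, with $n\ge20$. Let $a_i$ and $b_j$ equal $1$ on the cycle and a small $\eta>0$ elsewhere. Take any real $\mathcal M$ of tubal rank one with $|\hat M^{(l)}_{ij}|=a_ib_j$ for all $l$. For example, let the first frame be $ab$ and the others zero.

Write the objective of a complex slice in the form (3.7). Let $O$ be the set on which the numbers $g_{k_{s+1}}\bar g_{k_s}$ have positive real part and their arguments $\alpha_s\in(-\pi/2,\pi/2)$ sum to $2\pi$. On $\partial O$ one of these real parts vanishes, so $h_l\ge1$.

At the point with $g_{k_s}=e^{\mu\pi s/n}$ and $g=0$ off the cycle,
$$h_l\le2\pi^2/n+|G|\eta^2+2n\lambda<1$$
for small $\eta$ and $\lambda\le\lambda_0$. Throughout $O$, the misfit is at least $\sum_s\sin^2\alpha_s\ge4\pi^{-2}\sum_s\alpha_s^2\ge8/n$.

The $n'\ge n_3/4$ complex slices start from independent standard complex Gaussian vectors. Each starts in its set $W$ with probability at least some $p>0$. This $p$ is independent of $n_3$ and of $\lambda\le\lambda_0$, because $W$ grows as $\lambda$ decreases. By Chernoff's bound, at least $pn'/2$ slices start in $W$, except with probability $e^{-pn'/8}$.

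By Lemma 5.1, all iterates then satisfy $\|\mathcal A^t*\mathcal B^t-\mathcal M\|^2\ge p/n$. Finally, $\|\mathcal M\|=\|a\|\|b\|$ does not depend on $n_3$. ∎

For the tensors in (ii), $\lambda_*$ is also independent of $n_3$. So, by Theorem 4.2, the same iteration from a random *quaternion* start reaches relative error $O(\lambda)$ with probability one. Likewise, for a generic scene in Example 2.1 and any connected incomplete mask, Theorem 4.2 applies to the color video, while Theorem 5.1(i) applies to each of its channels.

### 5.2 Limits of the quaternion model

Both examples have $n_3=1$.

**Example 5.1 (rank two).** Let
$$M_0=\begin{bmatrix}1&1&1&-1\\1&1&1&-1\\1&-1&1&1\\1&-1&1&1\end{bmatrix}.$$
Form $M\in\mathbb R^{6\times4}$ by appending $\varepsilon$ times rows 1 and 3. Observe everything except the diagonal of $M_0$. For $\varepsilon>0$ the appended rows fix the row space, and any three of their columns have rank two. So $M$ is the unique quaternion completion of rank at most two.

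The matrix $M'=M_0-2I$ also has rank two. Its right kernel is spanned by $(1,1,0,0)$ and $(0,0,1,1)$, and its left kernel by $(1,0,1,0)$ and $(0,1,0,-1)$. Suppose $M'+\operatorname{diag}(\delta)$ has rank at most two, with $\delta\in\mathbb H^4$ small. In real bases extending these kernels, the vanishing of the Schur complement gives
$$\begin{bmatrix}\delta_1&\delta_3\\\delta_2&-\delta_4\end{bmatrix}=O(\|\delta\|^2).$$
Hence $\delta=0$. So for $\varepsilon=0$, the matrix $X_0=\binom{M'}{0}$ is an isolated zero of the misfit among matrices of rank at most two.

Fix a small compact neighborhood $B$ of $X_0$ in that set. For small $\varepsilon>0$ and $\lambda>0$, the function $\frac12\|P_G(X-M)\|^2+\lambda\|X\|_*$ attains its minimum over $B$ at a relatively interior point. The misfit has a positive minimum on $B$, because $M\notin B$. So this point is not a global minimizer once $\lambda$ is small enough.

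Finally, $\|AB\|_*\le\frac12(\|A\|^2+\|B\|^2)$ for all factors $A,B$, with equality for the balanced factors from the SVD [1, Lemma 2.2]. The balanced factors of the point just found therefore form a spurious local minimizer of $F$ with $r=2$.

**Example 5.2 (zero real part).** Let both rows of $M\in\mathbb H^{2\times7}$ equal $(\mathbf i,\mathbf j,\mathbf k,\mathbf i,\mathbf i,\mathbf j,\mathbf k)$. Observe row 1 in columns 1–4 and row 2 in columns 4–7. This mask determines $M$ at rank one. If $\Re\mathcal C=0$ is imposed, the misfit becomes
$$\|P_G(uv-M)\|^2+\|P_{G^c}\Re(uv)\|^2.$$
It is at least $4$ if $u_1u_2=0$. Otherwise put $q=u_2u_1^{-1}$ and minimize over $v$. Columns 1–3, columns 5–7 and column 4 contribute, respectively,
$$\frac{|\Im q|^2}{1+|q|^2},\qquad\frac{|\Im q|^2}{|q|^2(1+|q|^2)},\qquad1-\frac{2\Re q}{1+|q|^2}.$$
On $O=\{\langle u_1,u_2\rangle<0\}$ the misfit exceeds $1$, and on $\partial O$ it is at least $2$. At $q=-1/2$ its minimum is $9/5$. The argument of Lemma 5.1 now gives a spurious local minimizer for all small $\lambda$.

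## 6 Conclusions

We have proved that the gQt-product and the t-product lead to different optimization landscapes. At gQt-rank one and for small regularization, quaternion ALS reaches the global optimum almost surely on every static mask that determines the video. The real model has spurious local minima as soon as one pixel is missing. The absence of spurious minima extends to arbitrary column-wise measurements, and through a sequential method to every rank when columns are measured in groups.

The real part should be left free during the iteration, since forcing it to vanish brings spurious minima back. Example 5.1 shows that a theorem for the joint factorization at higher rank will need assumptions beyond uniqueness of the completion.
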